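\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}

\title{Critical Sobolev exponents for the master equation\\ of finite state mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuously differentiable solution of the master equation of a continuous-time mean field game with $d$ states is known to produce equilibrium values. We find how much of this smoothness can be removed. If the terminal payoff and the optimal transition rates are Lipschitz continuous, then every solution of class $W^{1,p}$ coincides almost everywhere with the maximal value multifunction, provided that $p\geq d$ for odd $d$ and $p\geq d-1$ for even $d$. In both cases it gives the equilibrium transition rates almost everywhere when $p\geq d-1$. For continuous solutions, $p\geq\lceil d/2\rceil$ suffices if the terminal payoff is smooth and the Hamiltonian is nondegenerate, continuous in time and smooth in the other variables. No monotonicity or potential structure is assumed. For every $d\geq 3$, we construct games in these classes showing that none of the three exponents can be lowered. Without the Lipschitz condition on the rates, no finite exponent suffices.

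\medskip
\noindent\textbf{MSC Classification (2020):} 49N80, 91A16, 35F50, 35A02, 49Q15.

\noindent\textbf{Keywords:} finite state mean field game, master equation, value multifunction, Sobolev solution, nonuniqueness.
\end{abstract}

\section{Introduction}

Mean field games, introduced by Lasry and Lions~\cite{LL} and by Huang, Malham\'e and Caines~\cite{HMC}, describe equilibria in large populations of similar players. We consider games in which each player controls a continuous-time Markov chain with $d$ states~\cite{GMS}. The dependence of the equilibrium outcome on the initial time and distribution can be described in two ways. One is the master equation, a nonconservative first-order system on the simplex. The other is the maximal value multifunction $\cW$, which collects the outcomes of all equilibria. It was studied for finite state games by Averboukh~\cite{Av}; see \cite{Av20,AM,IZ} for other settings.

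The two descriptions are linked by \cite[Proposition~5.9]{Av}: every $C^1$ solution of the master equation takes its values in $\cW$. Classical solutions were constructed for monotone games in \cite{BC,CP}. Bertucci, Lasry and Lions~\cite{BLL} lowered the required regularity. For locally Lipschitz coefficients, they proved that there is a unique Lipschitz solution, represented by characteristics, until its gradient blows up. The uniqueness theories below Lipschitz regularity that we know of use additional structure, such as monotonicity~\cite{Be}, a potential~\cite{CD}, or preservation of a partial order~\cite{LS}. Solutions with shocks can be nonunique~\cite{LS}, and entropy solutions need not describe equilibria~\cite{GM}.

In this paper, we examine the Sobolev classes $W^{1,p}$ in time and distribution. They exclude shocks but allow the gradient to blow up. Put
\begin{equation}\label{eq:exponents}
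p_d\triangleq\begin{cases}d,& d\text{ odd},\\ d-1,& d\text{ even},\end{cases}
\qquad q_d\triangleq\Bigl\lceil\frac d2\Bigr\rceil .
\end{equation}
Suppose that the terminal payoff and the optimal rates are Lipschitz continuous. We prove that a $W^{1,p}$ solution, if it exists, gives the equilibrium rates almost everywhere when $p\geq d-1$, and equals $\cW$ almost everywhere when $p\geq p_d$. Suppose further that the Hamiltonian is nondegenerate and that it and the terminal payoff are smooth in all variables except time. Then $p\geq q_d$ suffices for continuous solutions. We show by examples that all three bounds are optimal for every $d\geq3$. For $d=2$ they all equal $1$. The example for $q_d$ has a running payoff that is only continuous in time, as permitted in~\cite{Av}. We do not determine the exponent for continuous solutions when the data are also smooth in time.

The dependence on parity has a geometric reason. When an open family of equilibrium flows passes through one distribution at time $t_*$, its Jacobian typically behaves like $(t-t_*)^{d-1}$. For even $d$ the orientation is reversed, which is incompatible with a single-valued solution. For odd $d$ the surrounding flows can be twisted so that they never meet. As a result, for odd $d$, a bounded solution that is infinitely differentiable except at one point may differ from the value of the game on an open set.

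The positive results start from the classical view of the graph of a Sobolev map as a current~\cite{GMSo}. We combine it with a special case of the uniqueness of transport of currents by Lipschitz fields, due to Bonicatto, Del Nin and Rindler~\cite{BDR} and, for time-dependent fields, to Bonicatto and Del Nin~\cite{BD}. We prove the case that we need. This yields the bound $d-1$ for the rates and $d$ for the values. The improvements to $p_d$ and $q_d$ use the convexity of the Hamiltonian.

Section~\ref{sec:setting} contains the definitions and assumptions. General Sobolev solutions are treated in Section~\ref{sec:sobolev}, and continuous ones in Section~\ref{sec:continuous}. The examples are given in Section~\ref{sec:sharp}. Section~\ref{sec:nonsmooth} deals with optimal rates that are not Lipschitz continuous. One construction is postponed to the Appendix.

\section{Problem setting}\label{sec:setting}

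\subsection{Mean field game and value multifunction}

We use the model of \cite{Av}. Let $d\geq 2$, and let $\Sigma^d$ be the simplex of distributions on $\{1,\ldots,d\}$. Given the distribution $m$ of all players, a player who applies a control $u\in U$ moves according to the Kolmogorov matrix $Q(t,m,u)$. The player maximizes the expected sum of the integrated running payoff $g(t,i,m,u)$ and the terminal payoff $\sigma_i(m)$ received at time $T$, where $i$ is the player's state. The following conditions are assumed throughout.
\begin{enumerate}[label=(C\arabic*)]
\item $U$ is a compact metric space.
\item $Q$, $g$ and $\sigma=(\sigma_1,\ldots,\sigma_d)$ are continuous.
\item $Q$ and $g$ are Lipschitz in $m$, uniformly in the other variables.
\end{enumerate}
The Hamiltonian $H=(H_1,\ldots,H_d)$ is defined by
\begin{equation}\label{eq:H}
H_i(t,m,\phi)\triangleq\max_{u\in U}\Bigl[\sum_{j=1}^dQ_{i,j}(t,m,u)\phi_j+g(t,i,m,u)\Bigr].
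\end{equation}
Let $\cO(t,m,\phi)$ be the set of vectors $\bigl(\sum_i m_iQ_{i,j}(t,m,u_i)\bigr)_{j=1}^d$, where each $u_i$ attains the maximum defining $H_i$.

\begin{definition}
A \emph{solution of the game} with initial position $(t_0,m_0)$ is an absolutely continuous pair $(\phi(\cdot),m(\cdot))$ on $[t_0,T]$ such that
\[
\dot m\in\operatorname{co}\cO(t,m,\phi),\quad \dot\phi=-H(t,m,\phi),\quad m(t_0)=m_0,\quad \phi(T)=\sigma(m(T)).
\]
The set of the vectors $\phi(t_0)$ over all such solutions is denoted by $\cW(t_0,m_0)$. A multifunction contained in $\cW$ is called a \emph{value multifunction}.
\end{definition}

By Filippov's selection theorem, this agrees with the definition through relaxed strategies in \cite{Av}. Under (C1)--(C3), a solution exists for every initial position \cite[Theorem~3.2]{Av}.

\subsection{Sobolev solutions of the master equation}

Set $n\triangleq d-1$ and $\one\triangleq(1,\ldots,1)$. Let $\Pi$ be the orthogonal projection of $\R^d$ onto the $n$-dimensional space $E\triangleq\one^\perp$, in which we fix orthonormal coordinates. We identify $m$ with $x\triangleq m-\one/d\in E$. The interior of the simplex becomes an open subset $\Omega$ of the unit ball of $E$. Vectors are columns, matrices carry the operator norm, and $D\Phi$ is the derivative of $\Phi$ in $x$. Since the rows of $Q$ sum to zero, $H$ and the optimal controls depend on $\phi$ only through $\Pi\phi$.

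\begin{definition}
Let $1\leq p\leq\infty$. A \emph{$W^{1,p}$ solution} of the master equation is a function $\Phi\in W^{1,p}((0,T)\times\Omega;\R^d)$ whose trace at $t=T$ is $\sigma$ and which satisfies
\begin{equation}\label{eq:master}
\partial_t\Phi+H(t,x,\Phi)\in-D\Phi\cdot\operatorname{co}\cO(t,x,\Phi)\quad\text{a.e.}
\end{equation}
\end{definition}

This is the multivalued master equation of \cite{Av}. We always take a Borel representative of $\Phi$.

Each optimal row of $Q$ in \eqref{eq:H} is a subgradient of the convex function $H_i(t,m,\cdot)$. Thus, if $H$ is differentiable in $\phi$, the optimal rates are unique and equal $\partial H/\partial\phi$. By compactness of $U$, they are continuous in $(t,m,\phi)$. In this case $\cO=\{b\}$, where
\[
b(t,x,\phi)\triangleq\nabla_\phi\mathcal H(t,x,\phi)\in E,\qquad \mathcal H\triangleq\sum_{i=1}^dm_iH_i,
\]
and \eqref{eq:master} reads
\begin{equation}\label{eq:master1}
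\partial_t\Phi+D\Phi\,b(t,x,\Phi)+H(t,x,\Phi)=0 .
\end{equation}
We will use two additional conditions.
\begin{enumerate}[label=(C\arabic*),start=4]
\item $\sigma$ is Lipschitz, $H$ is differentiable in $\phi$, and $\partial H/\partial\phi$ is Lipschitz in $(m,\phi)$ on bounded sets, uniformly in $t$.
\item $\sigma$ and $H$ are infinitely differentiable in $(m,\phi)$, with all these derivatives continuous in $(t,m,\phi)$. For $x\in\Omega$, the Hessian of $\mathcal H(t,x,\cdot)$ is positive definite on $E$.
\end{enumerate}
Condition (C5) implies (C4).

\subsection{Backward characteristics}

Assume (C4). The solutions of the game are the trajectories of
\begin{equation}\label{eq:char}
\dot x=b(t,x,\phi),\qquad\dot\phi=-H(t,x,\phi)
\end{equation}
that end on the graph of $\sigma$. The pair $(x,\Pi\phi)$ solves a closed system of the same type. We have $\dot m_i\geq-Cm_i$ and $|H|\leq C(1+|\phi|)$. Hence forward trajectories issued from a compact subset of $\Omega\times\R^d$ remain in a compact subset of $\Omega\times\R^d$ up to time $T$.

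For $y\in\Omega$, let $(X_t(y),\Psi_t(y))$ be the trajectory of \eqref{eq:char} that equals $(y,\sigma(y))$ at time $T$. Let $\cD$ be the set of $(t,y)$ such that $X_\cdot(y)$ stays in $\Omega$ on $[t,T]$. It is relatively open in $[0,T]\times\Omega$. Denote its section at time $t$ by $\cD_t$, and put
\[
\Theta(t,y)\triangleq(t,X_t(y)),\quad V\triangleq\Pi\Psi,\quad A\triangleq D_yX,\quad B\triangleq D_yV,\quad J\triangleq\det A .
\]
For $x\in\Omega$, the solutions of the game with initial position $(t,x)$ correspond bijectively to the points of $\Theta^{-1}(t,x)$, and
\begin{equation}\label{eq:W}
\cW(t,x)=\{\Psi_t(y):\ y\in\cD_t,\ X_t(y)=x\}.
\end{equation}
This is the form taken here by the backward attainability description in \cite[Theorem~5.5]{Av}. By Gronwall's inequality, $X$ and $\Psi$ are Lipschitz on $\cD$, and
\begin{equation}\label{eq:bilip}
|y-y'|\leq C\bigl(|X_t(y)-X_t(y')|+|V_t(y)-V_t(y')|\bigr),\qquad y,y'\in\cD_t .
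\end{equation}
In particular, $|\xi|\leq C(|A\xi|+|B\xi|)$ for all $\xi\in E$ wherever $A$ and $B$ exist.

\section{Sobolev solutions and the value multifunction}\label{sec:sobolev}

\begin{theorem}\label{th:sobolev}
Assume (C1)--(C4), and let $\Phi$ be a $W^{1,p}$ solution of the master equation.
\begin{enumerate}[label=(\roman*)]
\item If $p\geq d-1$, then, for a.e.\ initial position $(t_0,m_0)$, the game has exactly one solution, and it satisfies $\Pi\phi(t_0)=\Pi\Phi(t_0,m_0)$.
\item If $p\geq p_d$, then $\cW=\{\Phi\}$ almost everywhere. In particular, there is at most one $W^{1,p_d}$ solution.
\end{enumerate}
\end{theorem}

We need two lemmas. The first one is the case of the transport principle of \cite{BDR,BD} mentioned in the Introduction.

\begin{lemma}\label{lm:transport}
Assume (C4). Let either $(\pi,N)=(\Pi,n)$ or $(\pi,N)=(\id,d)$, and let $\Phi$ be a $W^{1,N}$ solution. Then, for a.e.\ $s\in(0,T)$,
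\begin{enumerate}[label=(\alph*)]
\item $J(s,y)>0$ and $\pi\Psi_s(y)=\pi\Phi(s,X_s(y))$ for a.e.\ $y\in\cD_s$;
\item $\int_{\cD_s}f(X_s(y))J(s,y)\,dy=\int_\Omega f(x)\,dx$ for every Borel function $f\geq0$;
\item $\pi D_y\Psi_s=\pi D\Phi(s,X_s)\,A(s,\cdot)$ a.e.\ on $\cD_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in the phase space $\mathcal P\triangleq\Omega\times\pi\R^d$, whose second factor has dimension $N$. Put
\[
F\triangleq(b,-\pi H),\qquad G_t(x)\triangleq(x,\pi\Phi(t,x)),\qquad Z_t\triangleq(X_t,\pi\Psi_t).
\]
For a smooth compactly supported $n$-form $\omega$ on $\mathcal P$, let $\Gamma_t(\omega)\triangleq\int_\Omega G_t^*\omega$.

\emph{Step 1.} Extend $\Phi$ by $\sigma$ to $t>T$. The trace condition shows that the extension is locally of class $W^{1,N}$. Mollify it with kernels that involve only later times. We obtain smooth functions $\Phi^k$ converging to $\Phi$ in $W^{1,N}_{\rm loc}$, with $\Phi^k(T,\cdot)\to\sigma$ locally uniformly and in $W^{1,N}_{\rm loc}(\Omega)$. Passing to a subsequence, we also have $\Phi^k(s,\cdot)\to\Phi(s,\cdot)$ in $W^{1,N}_{\rm loc}(\Omega)$ for a.e.\ $s$. Fix such an $s$.

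Let $\omega_t$ be a smooth family of $n$-forms supported in one compact subset of $\mathcal P$. When $\Phi$ is smooth, Stokes' theorem shows that $\Gamma_t$ vanishes on differentials of compactly supported forms. Cartan's formula then gives
\[
\Gamma_T(\omega_T)-\Gamma_s(\omega_s)=\int_s^T\Bigl[\Gamma_t(\partial_t\omega_t)+\int_\Omega (d\omega_t)_{G_t(x)}(\partial_tG,\partial_1G,\ldots,\partial_nG)\,dx\Bigr]dt .
\]
Each integrand is a sum of minors of $D_{t,x}(\pi\Phi)$ multiplied by bounded continuous functions of $(t,G)$. These minors have order at most $N$, since $\pi\Phi$ has $N$ components. Therefore both facts pass from $\Phi^k$ to $\Phi$, the first one for a.e.\ $t$. Equation~\eqref{eq:master1} says that $\partial_tG=F(t,G)-\sum_jb_j\partial_jG$. Since $d\omega_t$ is alternating, we obtain
\begin{equation}\label{eq:current}
\Gamma_T(\omega_T)-\Gamma_s(\omega_s)=\int_s^T\Gamma_t(\partial_t\omega_t+\iota_Fd\omega_t)\,dt,
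\end{equation}
where $\iota_F$ is the interior product.

\emph{Step 2.} Fix $\omega$. The trajectories of $F$ issued from $\operatorname{supp}\omega$ at time $s$ fill a compact subset of $\mathcal P$. Cut $F$ off outside a neighborhood of this set. Approximate the result uniformly by smooth fields $F^\eps$ with a common Lipschitz constant in the phase variable. Let $R^\eps_t$ be the flow of $F^\eps$ from time $t$ back to time $s$, and let $\omega^\eps_t\triangleq(R^\eps_t)^*\omega$. Then
\[
\partial_t\omega^\eps_t+\iota_{F^\eps}d\omega^\eps_t+d\,\iota_{F^\eps}\omega^\eps_t=0 .
\]
The forms $d\omega^\eps_t=(R^\eps_t)^*d\omega$ are uniformly bounded. For small $\eps$, they are supported in a compact set on which $F^\eps\to F$ uniformly. The minors of $DG$ are integrable, so \eqref{eq:current} gives
\[
\int_\Omega(R_T^\eps\circ G_T)^*\omega-\Gamma_s(\omega)=\int_s^T\Gamma_t(\iota_{F-F^\eps}d\omega_t^\eps)\,dt\longrightarrow0 .
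\]
The maps $R^\eps_T\circ G_T$ are uniformly Lipschitz and converge uniformly. Hence the minors of their derivatives converge weakly-$*$ to those of the limit map. The limit map and $Z_s$ have the same preimage of $\operatorname{supp}\omega$, and they agree near it. Consequently,
\begin{equation}\label{eq:graphs}
\int_\Omega G_s^*\omega=\int_{\cD_s}Z_s^*\omega\qquad\text{for all }\omega .
\end{equation}

\emph{Step 3.} Let $M_I$ denote the $n\times n$ minor with the set of rows $I$. By \eqref{eq:graphs}, the image of the measure $M_I(DG_s)\,dx$ under $G_s$ equals the image of $M_I(DZ_s)\,dy$ under $Z_s$. The map $Z_s$ is bi-Lipschitz by \eqref{eq:bilip}. Thus, for every Borel set $R\subset\cD_s$,
\begin{equation}\label{eq:minors}
\int_RM_I(DZ_s)\,dy=\int_{G_s^{-1}(Z_s(R))}M_I(DG_s)\,dx .
\end{equation}
Taking the first $n$ rows, we get $\int_RJ\,dy=|G_s^{-1}(Z_s(R))|$. So the set $G_s^{-1}(Z_s(R))$ is null for $R=\{J\leq0\}$. It is empty for $R=\{Z_s\neq G_s\circ X_s\}$. Applying \eqref{eq:minors} to the subsets of these two sets, we see that all the minors $M_I(DZ_s)$ vanish a.e.\ on them. But $DZ_s$ has rank $n$ a.e., so both sets are null. This proves (a).

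The equality of the image measures for the first $n$ rows, projected to $\Omega$, is (b). By (a), (b) and \eqref{eq:minors}, we have $M_I(DZ_s)=J\cdot M_I(DG_s)\circ X_s$ a.e.\ for all $I$. Hence $DZ_s$ and $(DG_s)\circ X_s$ have the same range, which is (c).
\end{proof}

The second lemma is where parity and convexity enter.

\begin{lemma}\label{lm:parity}
Let $n$ be odd. Suppose that Lipschitz $n\times n$ matrix functions $A$, $B$ on an open interval satisfy
\begin{equation}\label{eq:var}
\dot A=M_1A+SB,\qquad\dot B=M_2A+M_3B,
\end{equation}
where the coefficients are bounded and measurable, and $S$ is symmetric and nonnegative. Assume that $\ker A\cap\ker B=\{0\}$ everywhere, $\det A>0$ a.e., and $|A|\,|A^{-1}|$ is integrable. Then $\det A>0$ everywhere.
\end{lemma}

\begin{proof}
Suppose that $\det A$ vanishes at some time, which we take to be $0$. The least singular value of $A(t)$ is then at most $C|t|$. The integrability assumption forces $A(0)=0$, and so $B(0)$ is invertible. Near $0$, the matrix $P\triangleq AB^{-1}$ satisfies
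\[
\dot P=S+M_1P-PM_2P-PM_3,\qquad P(0)=0 .
\]
Put $R(t)\triangleq\int_0^tS$, and let $P^*(t)$ be the maximum of $|P|$ between $0$ and $t$. We have $|P(t)-R(t)|\leq C|t|P^*(t)$. Since $S$ is symmetric and nonnegative, $|R(t)|$ is nondecreasing in $|t|$ on each side of $0$. For small $|t|$ this gives first $P^*(t)\leq2|R(t)|$, and then $|R(t)|\leq 2|P(t)|$. Therefore
\begin{equation}\label{eq:PR}
|P(t)-R(t)|\leq4C|t|\,|P(t)| .
\end{equation}

For a.e.\ small $t$, the sign of $\det P(t)$ is that of $\det B(0)$. On the other hand, $\det R(t)\geq0$ for $t>0$ and, as $n$ is odd, $\det R(t)\leq0$ for $t<0$. Thus, for a.e.\ $t$ on one side of $0$, the segment joining $P(t)$ to $R(t)$ contains a singular matrix. For these $t$ we have $|P^{-1}|^{-1}\leq|P-R|$, and \eqref{eq:PR} yields $|P|\,|P^{-1}|\geq1/(4C|t|)$. Near $0$, the product $|P|\,|P^{-1}|$ is bounded by a multiple of $|A|\,|A^{-1}|$. This contradicts integrability.
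\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sobolev}]
Suppose that
\begin{equation}\label{eq:goal}
\pi\Phi\circ\Theta=\pi\Psi\quad\text{a.e.\ on }\cD .
\end{equation}
The Lipschitz map $\Theta$ sends null sets to null sets. So, for a.e.\ $(t,x)$, equality \eqref{eq:goal} holds at every point of $\Theta^{-1}(t,x)$. There is then at most one such point by \eqref{eq:bilip}, and at least one by the existence theorem. In view of \eqref{eq:W}, it suffices to prove \eqref{eq:goal} with $\pi=\Pi$ for (i), and with $\pi=\id$ for (ii). Lemma~\ref{lm:transport} therefore gives (i), and also (ii) for odd $d$.

Now let $d$ be even and $p=n$. Lemma~\ref{lm:transport} applies with $\pi=\Pi$. Let $F^\eps$ be the mollification of $F=(b,-\Pi H)$ in the phase variable, and let $Z=(X,V)$. Along a subsequence, the uniformly bounded matrices $DF^\eps(t,Z_t(y))$ converge weakly-$*$, locally in $\cD$, to a matrix $M(t,y)$. Passing to the limit in the chain rule gives $D_y[F(t,Z_t)]=M\,D_yZ_t$. The upper right block of $DF^\eps$ is the Hessian of a mollification of the convex function $\mathcal H$. So the corresponding block $S$ of $M$ is symmetric and nonnegative. Differentiate the integral equation for $Z$ in $y$. We find that, after a change on a null set, $(A,B)(\cdot,y)$ solves \eqref{eq:var} for a.e.\ $y$, with $A(T,y)=I$. By linearity, $\ker A\cap\ker B=\{0\}$ at all times.

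Lemma~\ref{lm:transport}(c) and \eqref{eq:bilip} give $|A^{-1}|\leq C(1+|D\Phi|\circ\Theta)$. Comparing singular values and using Lemma~\ref{lm:transport}(a),(b), we get
\[
\int_\cD|A|\,|A^{-1}|\leq\int_\cD|A^{-1}|^nJ\leq C\int_0^T\!\!\int_\Omega(1+|D\Phi|)^n<\infty .
\]
Fix $s\in(0,T)$. Since $\cD$ is open and $J(T,\cdot)=1$, Lemma~\ref{lm:parity} shows that $J(\cdot,y)>0$ on all of $[s,T]$ for a.e.\ $y\in\cD_s$. Hence $\cD_s$ is exhausted, up to a null set, by compact sets $K$ such that $J\geq\delta_K>0$ on $[s,T]\times K$. By Lemma~\ref{lm:transport}(b), composition with $\Theta$ is a bounded operator from $L^1((0,T)\times\Omega)$ to $L^1([s,T]\times K)$.

The mollifications $\Phi^k$ from the proof of Lemma~\ref{lm:transport} satisfy
\[
\Phi^k(t,X_t)=\Phi^k(T,y)-\int_t^T\bigl[\partial_t\Phi^k(r,X_r)+D\Phi^k(r,X_r)\,b(r,X_r,V_r)\bigr]dr .
\]
We may now pass to the limit in $L^1([s,T]\times K)$. Using \eqref{eq:master1} and the equality $V=\Pi\Phi\circ\Theta$, we obtain
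\[
\Phi(t,X_t(y))=\sigma(y)+\int_t^TH(r,X_r(y),V_r(y))\,dr=\Psi_t(y)\quad\text{a.e.}
\]
This is \eqref{eq:goal} with $\pi=\id$.
\end{proof}

\section{Continuous solutions}\label{sec:continuous}

Under (C5), continuity of the solution reduces the exponent from $p_d$ to $q_d=(p_d+1)/2$.

\begin{theorem}\label{th:continuous}
Assume (C1)--(C5). Let $\Phi$ be continuous on $[0,T]\times\Sigma^d$ and be a $W^{1,p}$ solution with $p\geq q_d$. Then $\{\Phi\}$ is a value multifunction. Moreover, for every $t_0$ and every $m_0$ with positive coordinates, the game has exactly one solution and $\cW(t_0,m_0)=\{\Phi(t_0,m_0)\}$.
\end{theorem}

\begin{proof}
It suffices to show that $\Phi\circ\Theta=\Psi$ on $\cD$. Indeed, the statement for interior positions then follows from \eqref{eq:W}, \eqref{eq:bilip} and the existence theorem. The inclusion $\Phi\in\cW$ extends to the boundary by continuous dependence of the trajectories of \eqref{eq:char} on initial data.

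For $d=2$, the required equality follows from \eqref{eq:goal} and continuity. Let $d\geq3$ and $q\triangleq q_d$, so that $q\geq2$ and $q>n/2$. Under (C5), the functions $X$, $\Psi$, $A$, $B$ are of class $C^1$ on $\cD$, and \eqref{eq:var} holds with a positive definite $S$. Consider the relatively open set
\[
\cD^0\triangleq\{(t,y)\in\cD:\ J(r,y)>0\text{ for all }r\in[t,T]\},
\]
and let $\overline{\cD^0}$ be its closure in $\cD$.

\emph{Step 1. The equality holds on $\overline{\cD^0}$.} On $\cD^0$ the map $\Theta$ is a local $C^1$ diffeomorphism. Hence $\Delta\triangleq\Phi\circ\Theta-\Psi$ is of class $W^{1,1}$ on each compact cylinder $[s,T]\times\overline O\subset\cD^0$, where $O$ is a ball. Also, $|D\Phi|\circ\Theta$ is integrable there. By \eqref{eq:master1} and \eqref{eq:char},
\[
\partial_t\Delta=(D\Phi\circ\Theta)\bigl[b(t,X,\Psi)-b(t,X,\Phi\circ\Theta)\bigr]+H(t,X,\Psi)-H(t,X,\Phi\circ\Theta).
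\]
Thus $|\partial_t\Delta|\leq C(1+|D\Phi|\circ\Theta)|\Delta|$. Since $\Delta(T,\cdot)=0$, Gronwall's inequality gives $\Delta(\cdot,y)=0$ for a.e.\ $y\in O$. By continuity, $\Delta=0$ on $\overline{\cD^0}$.

It follows from \eqref{eq:bilip} that $\Theta$ is injective on $\overline{\cD^0}$, and that $|A^{-1}|\leq C(1+|D\Phi|\circ\Theta)$ a.e.\ on $\cD^0$. A change of variables gives
\begin{equation}\label{eq:intq}
\int_{\cD^0}|A^{-1}|^qJ\,dt\,dy<\infty .
\end{equation}

It remains to prove that $\overline{\cD^0}=\cD$. Suppose not. Then there are $s\in(0,T)$ and an open ball $O\subset\cD_s$ such that $J(\cdot,y)$ has a zero in $[s,T)$ for every $y\in O$. Let $\tau(y)$ be the largest zero.

\emph{Step 2. The kernels are large.} Suppose that $\dim\ker A(\tau(y),y)=j\leq q-1$. For $t$ slightly larger than $\tau(y)$, let $\lambda$ be the least singular value of $A(t,y)$. Then
\[
|A^{-1}|^qJ\geq c\lambda^{j-q}\geq\frac{c'}{t-\tau(y)} .
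\]
By \eqref{eq:intq}, this happens only for a null set of $y$. Put
\[
\mathcal C\triangleq\{(t,y)\in\overline{\cD^0}\cap([s,T]\times O):\ \dim\ker A(t,y)\geq q\}.
\]
The projection of $\mathcal C$ to $O$ is relatively closed and has full measure. Hence it equals $O$.

\emph{Step 3. The set $\mathcal C$ contains a hypersurface.} Let $\mathcal C_j$ be the part of $\mathcal C$ where $\dim\ker A=j$, and consider a point of $\mathcal C_j$. The matrix $B$ is injective on $\ker A$. So $B(\ker A)$ and $\ker A^\top$ both have dimension $j>n/2$. Choose $\xi\in\ker A$ such that $0\neq\eta\triangleq B\xi\in\ker A^\top$. By \eqref{eq:var},
\[
\eta\cdot(\partial_tA)\xi=\eta\cdot S\eta>0 .
\]
The matrices of rank $n-j$ form a smooth manifold, and the functional $M\mapsto\eta\cdot M\xi$ vanishes on its tangent space at $A$. Therefore there is a smooth function $f$ that vanishes on this manifold near $A$ and satisfies $\partial_t(f\circ A)\neq0$ at our point. By the implicit function theorem, $\mathcal C_j$ is locally contained in the graph of a $C^1$ function $t=\vartheta(y)$.

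Each $\mathcal C_j$ is locally compact. Thus $\mathcal C$ is a countable union of compact sets, each lying in such a graph. Their projections cover $O$. By Baire's theorem, one of the projections contains a ball $O'$. So $(\vartheta(y),y)\in\mathcal C$ for some $C^1$ function $\vartheta$ and all $y\in O'$.

\emph{Step 4.} By Step~1, the $C^1$ map $y\mapsto\Theta(\vartheta(y),y)$ is injective on $O'$. Its differential vanishes on $\ker A\cap\ker d\vartheta$, which is nontrivial because $q\geq2$. Hence its rank is less than $n$ everywhere. On the open set where this rank is maximal, the constant rank theorem shows that the map is not injective. This contradiction completes the proof.
\end{proof}

\section{Sharpness of the exponents}\label{sec:sharp}

In this section, $d\geq3$ and $T>0$ are arbitrary. Put $\ell\triangleq\lfloor n/2\rfloor\geq1$. Then $p_d=2\ell+1$ and $q_d=\ell+1$.

\subsection{A class of games}

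In our examples, each player redraws the state at rate one from a chosen distribution $\one/d+u$ and pays a convex cost for $u$. The players interact only through the terminal payoff. As in~\cite{GM}, this reduces the master equation to a transport equation.

Let $U\triangleq\{u\in E:|u|\leq1/d\}$ and $r_0\triangleq1/(2d)$. Choose a smooth function $\gamma$ on $[0,\infty)$ such that $\gamma'>0$, $\gamma(s)=s$ for $s\leq r_0$, and $\gamma(s)=1/d-e^{-s}$ for large $s$. Put $h_0(v)\triangleq\int_0^{|v|}\gamma$ for $v\in E$. This function is smooth and has a positive definite Hessian. Its Legendre transform $h_0^*(u)=\int_0^{|u|}\gamma^{-1}$ is continuous on $U$.

We call $h(t,v)$ \emph{admissible} if it is smooth in $v$ with all $v$-derivatives continuous in $(t,v)$, has a positive definite Hessian in $v$, and equals $h_0$ outside a bounded set. The Legendre transform $h^*(t,u)$ of an admissible function is continuous on $[0,T]\times U$. Indeed, it equals $h_0^*$ near $\partial U$, while in the interior of $U$ the maximizers are locally bounded. Also $\nabla_vh\in U$, because $h$ is convex and $h\leq C+|v|/d$. Define
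\[
Q_{i,j}(u)\triangleq\frac1d+u_j-\delta_{i,j},\qquad g(t,i,m,u)\triangleq-h^*(t,u).
\]
Write $\phi=v+\psi\one$ with $v\in E$. Then $H_i=h(t,v)-v_i$, and the optimal control is $\nabla_vh(t,v)$. For every smooth $\sigma$, conditions (C1)--(C5) hold, and \eqref{eq:char} becomes
\begin{equation}\label{eq:model}
\dot x=\nabla_vh(t,v)-x,\qquad\dot v=v,\qquad\dot\psi=-h(t,v).
\end{equation}
Below, $r\triangleq e^{-T}r_0/3$.

We will use the following standard consequence of absolute continuity on lines. A bounded function belongs to $W^{1,p}$ on a bounded domain if it is locally Lipschitz outside a closed set of Hausdorff codimension at least two and its gradient there is $p$-integrable.

\subsection{Discontinuous solutions}

\begin{theorem}\label{th:example1}
There is a game satisfying (C1)--(C5), with $Q$ and $g$ independent of $(t,m)$, that has the following properties.
\begin{enumerate}[label=(\roman*)]
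\item There is an infinite-dimensional affine space of bounded functions that are $W^{1,p}$ solutions for all $p<p_d$. One of them, $\Phi^0$, satisfies $\cW=\{\Phi^0\}$ a.e. Each of the others takes values outside $\cW$ on a nonempty open set. If $d$ is odd, all these functions are of class $C^\infty$ outside one point of $[0,T]\times\Sigma^d$.
\item There is a bounded function $\Phi$ that is a $W^{1,p}$ solution for all $p<d-1$ and satisfies $\Pi\Phi\notin\Pi\cW$ on a nonempty open set.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $h=h_0$ and fix $t_*\in(0,T)$. Introduce the variables
\[
\theta\triangleq\tfrac12(e^{2t}-e^{2t_*}),\qquad\xi\triangleq e^tx .
\]
Given functions $w(\theta,\xi)\in E$ with $|w|\leq3r$ and $\kappa(\theta,\xi)\in\R$, put
\[
\Phi[w,\kappa]\triangleq e^tw+\bigl(\kappa-\tfrac12\theta|w|^2\bigr)\one .
\]
For this function $b=e^tw-x$, so that $\partial_t+b\cdot\nabla_x=e^{2t}(\partial_\theta+w\cdot\nabla_\xi)$. Hence \eqref{eq:master1} holds wherever
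\begin{equation}\label{eq:burgers}
(\partial_\theta+w\cdot\nabla_\xi)w=0,\qquad(\partial_\theta+w\cdot\nabla_\xi)\kappa=0 .
\end{equation}

\emph{Step 1. A twisted focus.} Choose a subspace $E'\subset E$ of dimension $2\ell$ and identify it isometrically with $\mathbb C^\ell$. Let $\zeta$ be the projection of $\xi$ onto $E'$. Put $\rho(s)\triangleq0$ for $s\leq r$ and $\rho(s)\triangleq Ke^{-1/(s-r)}$ for $s>r$, where $K$ is so large that $2r\rho(2r)>e^T$. Define
\[
Y_\theta(w)\triangleq\bigl(\theta+\mathrm i\rho(|w|)\bigr)w,\qquad w\in E'.
\]
Write $s=|w|$ and $\lambda\triangleq(\theta^2+\rho(s)^2)^{1/2}$. Where $\lambda>0$, the map $Y_\theta$ sends the sphere of radius $s$ bijectively onto the sphere of radius $s\lambda$, and $s\lambda$ strictly increases with $s$ to infinity. So, for $(\theta,\zeta)\neq(0,0)$, the equation $Y_\theta(w)=\zeta$ has a unique solution $\hat w(\theta,\zeta)$. On our domain $|\zeta|\leq e^T$, and therefore $|\hat w|<2r$.

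On the real plane spanned by $w/s$ and $\mathrm iw/s$, the derivative $DY_\theta(w)$ has the matrix
\[
\begin{pmatrix}\theta&-\rho\\ \rho+s\rho'&\theta\end{pmatrix}.
\]
On the orthogonal complement it is multiplication by $\theta+\mathrm i\rho$. Thus
\[
\det DY_\theta=\lambda^{2\ell-2}(\lambda^2+s\rho\rho').
\]
It follows that $\hat w$ is smooth for $(\theta,\zeta)\neq(0,0)$. Differentiating the identity $Y_\theta(\hat w)=\zeta$ shows that $\hat w$ solves the first equation in \eqref{eq:burgers}.

For each $\eps\in(0,1)$ we have $s\rho'\leq C_\eps\rho^{1-\eps}$ on $[0,2r]$. Since $\lambda$ is bounded, this gives $|(DY_\theta)^{-1}|\leq C\lambda^{-1-\eps}$ and $\det DY_\theta\leq C\lambda^{2\ell-\eps}$. As $\lambda\geq|\theta|$, we obtain
\[
\begin{aligned}
\iint|D_\zeta\hat w|^p\,d\zeta\,d\theta&\leq\iint_{|w|<2r}|(DY_\theta)^{-1}|^p\det DY_\theta\,dw\,d\theta\\
&\leq C\int\bigl(1+|\theta|^{2\ell-p-(p+1)\eps}\bigr)d\theta,
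\end{aligned}
\]
where $\theta$ ranges over a bounded interval. The last integral is finite if $p<2\ell+1$ and $\eps$ is small. Moreover, $\partial_\theta\hat w=-(D_\zeta\hat w)\hat w$. Hence $\hat w\in W^{1,p}$ for all $p<p_d$.

\emph{Step 2. The game.} Put $\Phi^0\triangleq\Phi[\hat w,0]$ and $\sigma\triangleq\Phi^0(T,\cdot)$. The function $\sigma$ is smooth because $\theta(T)>0$. By \eqref{eq:model} and the terminal condition, every solution of the game satisfies
\[
v(t)=e^tw,\qquad\zeta(t)=Y_{\theta(t)}(w),\qquad\psi(t)=-\tfrac12\theta(t)|w|^2
\]
with a constant $w\in E'$, $|w|<2r$. Hence $\cW=\{\Phi^0\}$ outside the set $\{t=t_*,\ \zeta=0\}$. For odd $d$ we have $E'=E$, and this set is a single point.

\emph{Step 3. Proof of (i).} For $\chi\in C_c^\infty(\{w\in E':|w|<r\})$, set
\[
\kappa_\chi(\theta,\zeta)\triangleq\begin{cases}\chi(\zeta/\theta),&\theta<0,\\0,&\theta\geq0.\end{cases}
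\]
This function is smooth outside the origin of $\R^{2\ell+1}$ and homogeneous of degree zero. So it belongs to $W^{1,p}$ for $p<2\ell+1$. In the cone $|\zeta|\leq r|\theta|$ we have $\hat w=\zeta/\theta$. Therefore $(\hat w,\kappa_\chi)$ solves \eqref{eq:burgers}. The functions $\Phi^0+\kappa_\chi\one$ form the required affine space.

\emph{Step 4. Proof of (ii).} Let $d$ be even, and let $\mathbf e\in E$ be a unit vector orthogonal to $E'$. Take $\chi\not\equiv0$ with $|\chi|\leq r$, and put $w\triangleq\hat w+\kappa_\chi\mathbf e$. This function does not depend on $\xi\cdot\mathbf e$, so it solves the first equation in \eqref{eq:burgers}. It belongs to $W^{1,p}$ for $p<2\ell+1=d-1$.

Let $d$ be odd. Put $w\triangleq-r\zeta/|\zeta|$ if $0<|\zeta|<-r\theta$, and $w\triangleq\hat w$ otherwise. The two formulas agree on the boundary of the cone, and each solves the first equation in \eqref{eq:burgers}. The function $w$ is locally Lipschitz outside the axis $\zeta=0$. Inside the cone, its gradient is bounded by $C/|\zeta|$. So $w\in W^{1,p}$ for $p<2\ell=d-1$.

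In both cases $w=\hat w$ for $t>t_*$, and $\Phi[w,0]$ has the required properties.
\end{proof}

In this game the control prescribed by $\Phi$ is $\Pi\Phi$ itself. Thus the solution in (ii) prescribes transition rates that are not equilibrium rates.

\begin{remark}
Theorems \ref{th:sobolev} and \ref{th:continuous} apply beyond the lifespan of the Lipschitz solution of~\cite{BLL}. To see this, repeat Steps 1 and 2 with $\rho(s)=Ks^2$. Then $\hat w$ is continuous, and $|\hat w(0,\zeta)|=(|\zeta|/K)^{1/3}$. So the gradient of $\Phi^0$ blows up at the interior time $t_*$. On the other hand, $|(DY_\theta)^{-1}|^p\det DY_\theta\leq C(|\theta|+s^2)^{2\ell-p}$. Hence $\Phi^0$ is a $W^{1,p}$ solution for all $p<3\ell+1$, and in particular for $p=p_d$.
\end{remark}

\subsection{A continuous solution}

\begin{theorem}\label{th:example2}
There is a game satisfying (C1)--(C5) that has exactly one solution for every initial position, and there are two distinct continuous functions $\Phi^0$ and $\Phi$ that are $W^{1,p}$ solutions of its master equation for all $p<q_d$. Here $\cW=\{\Phi^0\}$ everywhere, so $\{\Phi\}$ is not a value multifunction.
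\end{theorem}

The proof uses the following lemma, which is proved in the Appendix. It replaces the single focus by a Cantor set of degenerate points, and the jump of $\kappa$ by a devil's staircase.

\begin{lemma}\label{lm:cantor}
For every $\eps>0$ there exist continuous functions $Y:[0,T]\times\R^\ell\to\R^\ell$ and $\kappa:[0,T]\times\R^\ell\to\R$, and a compact set $K\subset(0,T)\times\R^\ell$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $Y$ and $\partial_tY$ are smooth in $w$, with all $w$-derivatives continuous in $(t,w)$. Moreover, $\|\partial_tY_t\|_{C^2}\leq\eps$, and $|Y_t(w)|>e^T$ for $|w|\geq2r$.
\item The map $\hat Y(t,w)\triangleq(t,Y_t(w))$ is a homeomorphism of $[0,T]\times\R^\ell$ and a $C^\infty$ diffeomorphism outside $K$. The set $\hat Y(K)$ has Hausdorff dimension zero.
\item Outside $K$, the function $\kappa$ is smooth and $\partial_t\kappa=0$. However, $\kappa(T,\cdot)=0$ and $\kappa(0,0)=1$.
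\item The functions $\hat w(t,\zeta)\triangleq Y_t^{-1}(\zeta)$ and $\kappa(t,\hat w(t,\zeta))$ are of class $W^{1,p}$ on bounded sets for all $p<\ell+1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:example2}]
Since $2\ell\leq n$, we can choose orthogonal subspaces $E_1,E_2\subset E$ of dimension $\ell$. Identify each of them with $\R^\ell$, and denote the corresponding components of $v\in E$ by $v'$ and $v''$. Fix $\varrho\in C_c^\infty(E)$ equal to one for $|v|\leq r_0$. Put
\[
h(t,v)\triangleq h_0(v)+\varrho(v)\,e^{-t}\,v'\cdot(\partial_tY_t)(e^{-t}v'').
\]
By (a), the second term has $C^2$ norm $O(\eps)$ in $v$. So $h$ is admissible for small $\eps$. If $v=e^tw$ with $w\in E_2$ and $|w|<2r$, then
\begin{equation}\label{eq:honE2}
h(t,v)=\tfrac12e^{2t}|w|^2,\qquad(\nabla_vh(t,v))'=e^{-t}\partial_tY_t(w).
\end{equation}
Let $\zeta\triangleq e^tx'$, and regard $\hat w=\hat w(t,\zeta)$ as an element of $E_2$. By (a), $|\hat w|<2r$ on our domain. Define
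\[
\Phi^0\triangleq e^t\hat w-\tfrac14e^{2t}|\hat w|^2\one,\qquad\Phi\triangleq\Phi^0+\kappa(t,\hat w)\one,\qquad\sigma\triangleq\Phi^0(T,\cdot).
\]
The function $\sigma$ is smooth by (b). By \eqref{eq:model} and \eqref{eq:honE2}, every solution of the game has
\[
v(t)=e^tw,\qquad\zeta(t)=Y_t(w),\qquad\psi(t)=-\tfrac14e^{2t}|w|^2
\]
with a constant $w\in E_2$. Since each $Y_t$ is injective, the initial position determines $w$. So the solution is unique and $\cW=\{\Phi^0\}$.

The functions $\Phi^0$ and $\Phi$ produce the same drift $b$. By \eqref{eq:honE2}, the operator $\partial_t+b\cdot\nabla_x$ acts on functions of $(t,\zeta)$ as $\partial_t+(\partial_tY_t)(\hat w)\cdot\nabla_\zeta$. Outside $\hat Y(K)$, it annihilates $\hat w$ and $\kappa(t,\hat w)$. Hence both functions satisfy \eqref{eq:master1} a.e. They are continuous, and they belong to $W^{1,p}$ for $p<\ell+1$ by (d). By (c), they agree at $t=T$. They differ at $t=0$ at the points where $\hat w=0$. In the construction of the Appendix $Y_0(0)=0$, so $x=0$ is such a point.
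\end{proof}

\section{Nonsmooth Hamiltonians}\label{sec:nonsmooth}

Condition (C4) is not imposed in \cite{Av}. Without it, the $C^1$ assumption of \cite[Proposition~5.9]{Av} can be relaxed only slightly. The examples below adapt the known nonuniqueness of backward Lipschitz solutions of transport equations with a compressive coefficient~\cite{BJ}.

\begin{proposition}\label{prop:nonsmooth}
Let $d\geq2$, and consider games satisfying (C1)--(C3).
\begin{enumerate}[label=(\roman*)]
\item If $H$ is differentiable in $\phi$, then $\{\Phi\}$ is a value multifunction for every Lipschitz solution $\Phi$.
\item There is a game with $H$ differentiable in $\phi$, and a continuous function that is a $W^{1,p}$ solution for all $p<\infty$ but takes values outside $\cW$ on a nonempty open set.
\item There is a game with two controls, and a Lipschitz solution of \eqref{eq:master} that takes values outside $\cW$ on a nonempty open set.
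\end{enumerate}
\end{proposition}

\begin{proof}
(i) The field $\bar b(t,x)\triangleq b(t,x,\Phi(t,x))$ is continuous, and $D\Phi$ is bounded. Hence the mollifications of $\Phi$ satisfy
\[
\partial_t\Phi^k+D\Phi^k\,\bar b+H(t,x,\Phi)\to0
\]
locally uniformly in $(0,T)\times\Omega$. From an interior position, take any solution of $\dot x=\bar b(t,x)$ given by Peano's theorem. It stays in $\Omega$ because the rates are bounded. Integrating along it, we find that $\Phi(t,x(t))$ solves the Bellman equation. So it defines a solution of the game. The remaining positions are covered by the Arzel\`a--Ascoli theorem.

(ii), (iii) Fix $a\in E$ with $|a|=1/d$, and put $z\triangleq x\cdot a/|a|^2$. For $U\subset[-1,1]$ and a function $c$ on $U$, set
\[
Q_{i,j}\triangleq\frac1d+ua_j-\delta_{i,j},\qquad g\triangleq-uz-c(u)-\max_{u'\in U}[-u'z-c(u')],\qquad\sigma\triangleq0 .
\]
Then $H(t,x,\psi\one)=0$ for all $\psi\in\R$, and so $\cW\equiv\{0\}$. Under a common control $u$, we have $\dot z=u-z$.

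For (iii), take $U=\{-1,1\}$ and $c=0$. For (ii), take $U=[-1,1]$ and $c(u)=\int_0^{|u|}e^{-1/s}ds$. The latter function is strictly convex, so $H$ is differentiable in $\phi$. At $\phi=\psi\one$ and $z\neq0$, the optimal control is $-\beta(|z|)\operatorname{sgn}z$. Here $\beta\equiv1$ in case (iii), and $1/\beta(s)=\max\{1,\log(1/s)\}$ in case (ii). For a nonzero $\chi\in C_c^\infty(0,T)$, the function
\[
\Phi(t,x)\triangleq\chi\Bigl(t+\int_0^{|z|}\frac{ds}{s+\beta(s)}\Bigr)\one
\]
vanishes at $t=T$, satisfies \eqref{eq:master} for $z\neq0$, and is nonzero on a nonempty open set. Its gradient is bounded by $C/\beta(|z|)$. This gives the stated regularity in both cases.
\end{proof}

\section*{Appendix. Proof of Lemma \ref{lm:cantor}}

We also arrange that $Y_0(0)=0$, as used in the proof of Theorem~\ref{th:example2}. It suffices to prove (d) for $\ell<p<\ell+1$. The constants $C$ below may depend on $p$, $\ell$ and $r$, but the construction does not depend on $p$.

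\emph{Step 1. A tree of balls.} We build a rooted tree in which every node $\nu$ has a finite number $N_\nu\geq1$ of children. The depth of $\nu$ is denoted by $|\nu|$. Each node carries an open ball $B_\nu=B(c_\nu,r_\nu)\subset\R^\ell$ and a function $\chi_\nu\in C_c^\infty(B_\nu)$ with $0\leq\chi_\nu\leq2^{-|\nu|}$. For the root $o$, take $B_o=B(0,r)$ and $\chi_o(0)=1$. The children $\mu$ of $\nu$ are chosen so that
\[
\sum_\mu\chi_\mu=\chi_\nu,\qquad\overline{B(c_\mu,2r_\mu)}\subset B_\nu .
\]
To obtain them, apply a fine partition of unity to $\chi_\nu$ and split each piece into two equal halves. Note that $r_\nu\leq2^{-|\nu|}r$.

Fix a smooth nondecreasing function $\eta$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For a child $\mu$ of $\nu$ and $a\in(0,1]$, put
\[
f_\mu(w)\triangleq\bigl(1-\eta(|w-c_\mu|/r_\mu)\bigr)(w-c_\mu),\qquad S_{\mu,a}\triangleq\id+(a-1)f_\mu .
\]
The map $S_{\mu,a}$ is a radial diffeomorphism. It is a homothety of ratio $a$ on $B_\mu$ and the identity outside $B(c_\mu,2r_\mu)$. Write $s=|w-c_\mu|/r_\mu$ and $\lambda(s)=a+(1-a)\eta(s)$. The singular values of $DS_{\mu,a}$ are $\lambda$, repeated $\ell-1$ times, and $\lambda+s\lambda'$. Therefore
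\begin{equation}\label{eq:squeeze}
\int_{B_\nu}|(DS_{\mu,a})^{-1}|^p\det DS_{\mu,a}\,dw\leq C+C\int_0^2\lambda^{\ell-1-p}(\lambda+s\lambda')\,ds\leq Ca^{\ell-p}.
\end{equation}

Choose $\eps_\nu\in(0,1]$ so small that, for every child $\mu$ of $\nu$,
\begin{equation}\label{eq:epsnu}
8N_\nu\eps_\nu\|f_\mu\|_{C^{|\nu|+2}}\leq2^{-|\nu|-1}\eps .
\end{equation}
Put $L_j\triangleq1+\sum_{|\mu|\leq j+1}\|\nabla\chi_\mu\|_\infty$. All these objects are now fixed.

\emph{Step 2. Time intervals.} We assign to each node a closed interval $I_\nu$ and a number $\delta_\nu$ with $\delta_\nu=\eps_\nu|I_\nu|$. Start with $I_o=[0,T]$. Given $I_\nu$, divide it into $N_\nu$ equal intervals $I'_\mu$, one for each child. Choose $a_\mu\in(0,1/2)$ and put $\delta_\mu\triangleq a_\mu\delta_\nu$. Let $I_\mu$ be the interval of length $\delta_\mu/\eps_\mu$ concentric with $I'_\mu$. We take the $a_\mu$ so small that $|I_\mu|\leq|I'_\mu|/2$ and
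\begin{equation}\label{eq:summable}
\sum_\nu L_{|\nu|}^{\ell+1}\eps_\nu^{-1}\delta_\nu^{\beta}<\infty\qquad\text{for every }\beta>0 .
\end{equation}
For this, enumerate the nodes other than the root in order of depth, and require that the $i$-th one satisfy $L_{|\mu|}^{\ell+1}\eps_\mu^{-1}\delta_\mu^{1/i}\leq2^{-i}$. The intervals $I_\nu$ of a given depth are disjoint. Put
\[
K_j\triangleq\bigcup_{|\nu|=j}I_\nu\times\overline{B_\nu},\qquad K\triangleq\bigcap_{j\geq0}K_j .
\]

Mollify the function $\min\{1,\max\{a_\mu,8\operatorname{dist}(t,I_\mu)/|I'_\mu|\}\}$ with a sufficiently narrow kernel. We obtain a smooth function $\alpha_\mu$ with values in $[a_\mu,1]$. It equals $a_\mu$ on $I_\mu$, equals $1$ outside a compact subset of the interior of $I'_\mu$, and satisfies
\begin{equation}\label{eq:alpha}
|\dot\alpha_\mu(t)|\leq\frac8{|I'_\mu|},\qquad\alpha_\mu(t)\geq\frac{\operatorname{dist}(t,I_\mu)}{|I'_\mu|}\qquad\text{for }t\in I'_\mu .
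\end{equation}

\emph{Step 3. The map $Y$.} Let $Y^0$ be a smooth radial diffeomorphism of $\R^\ell$, independent of $t$, such that $Y^0(w)=\delta_ow$ on $B_o$ and $|Y^0(w)|>e^T$ for $|w|\geq2r$. Define
\[
Y^{j+1}_t\triangleq Y^j_t+\sum_{|\nu|=j}\ \sum_{\mu\text{ child of }\nu}\delta_\nu(\alpha_\mu(t)-1)f_\mu .
\]
The terms of this sum have disjoint supports in time and vanish at $t=0$. By \eqref{eq:epsnu} and \eqref{eq:alpha},
\[
\|\partial_t(Y_t^{j+1}-Y_t^j)\|_{C^{j+2}}\leq2^{-j-1}\eps .
\]
Hence $Y^j$ converges to a function $Y$ that satisfies (a) and $Y_0(0)=0$. Moreover, $Y=Y^j$ outside $K_j$.

By induction on $j$, the following holds whenever $|\nu|=j$. For $t\in I_\nu$, the map $Y^j_t$ does not depend on $t$ and is affine on $B_\nu$ with linear part $\delta_\nu I$. For each child $\mu$ of $\nu$,
\begin{equation}\label{eq:composition}
Y_t^{j+1}=Y^j_t\circ S_{\mu,\alpha_\mu(t)},\qquad t\in I'_\mu .
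\end{equation}
At all other times $Y^{j+1}_t=Y^j_t$. Thus every $Y^j_t$ is a diffeomorphism, and
\begin{equation}\label{eq:balls}
Y_t(\overline{B_\nu})\subset Y^j_t(\overline{B_\nu})\qquad\text{for }t\in I_\nu,\ |\nu|=j.
\end{equation}

Let us check that $Y_t$ is injective. If $t$ belongs to no interval of some depth $j$, then $Y_t=Y_t^j$. Otherwise, take two distinct points, and choose $\nu$ with $t\in I_\nu$ so deep that $\overline{B_\nu}$ contains at most one of them. Their images differ by \eqref{eq:balls}, since $Y_t=Y_t^{|\nu|}$ outside $\overline{B_\nu}$. Further, $Y_t$ is surjective, being a uniform limit of homeomorphisms that agree outside $B_o$. So $\hat Y$ is a proper continuous bijection, and hence a homeomorphism. Outside $K$, the function $Y$ locally coincides with some $Y^j$, so $\hat Y$ is a smooth diffeomorphism there.

By \eqref{eq:balls}, the set $\hat Y(I_\nu\times\overline{B_\nu})$ has diameter at most $C\delta_\nu/\eps_\nu$. For each $j$, these sets with $|\nu|=j$ cover $\hat Y(K)$. By \eqref{eq:summable}, $\hat Y(K)$ has Hausdorff dimension zero. This proves (b).

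\emph{Step 4. The function $\kappa$.} Let $\vartheta_\nu$ be the continuous function that equals $1$ to the left of $I_\nu$, equals $0$ to the right of $I_\nu$, and is affine on $I_\nu$. Put
\[
\kappa^j(t,w)\triangleq\sum_{|\nu|=j}\vartheta_\nu(t)\chi_\nu(w).
\]
The difference $\kappa^{j+1}-\kappa^j$ is the sum of the terms $(\vartheta_\mu-\vartheta_\nu)\chi_\mu$ over the nodes $\nu$ of depth $j$ and their children $\mu$. It vanishes outside $K_j$ and is bounded by $2^{-j}$. Hence $\kappa^j$ converges uniformly to a continuous function $\kappa$, and $\kappa=\kappa^j$ outside $K_j$. There, $\kappa^j$ is smooth and $\partial_t\kappa^j=0$. Finally, $\kappa(0,\cdot)=\chi_o$ and $\kappa(T,\cdot)=0$. This proves (c).

\emph{Step 5. The Sobolev estimate.} Outside $\hat Y(K)$ we have $D_\zeta\hat w=(DY_t)^{-1}$ and $\partial_t\hat w=-(DY_t)^{-1}\partial_tY_t$, where $\partial_tY$ is bounded. Recall also that $\partial_t\kappa=0$ outside $K$. Since $\hat Y(K)$ has dimension zero, a change of variables reduces (d) to the finiteness of
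\[
\mathcal E\triangleq\int_{K_0\setminus K}(1+|\nabla_w\kappa|)^p\,|(DY_t)^{-1}|^p\det DY_t\,dw\,dt .
\]
On $K_j\setminus K_{j+1}$ we have $Y=Y^{j+1}$ and $1+|\nabla_w\kappa|\leq L_j$. Let $\mu$ be a child of a node $\nu$ of depth $j$. By \eqref{eq:squeeze} and \eqref{eq:composition}, the contribution of $(I'_\mu\times B_\nu)\setminus K_{j+1}$ to $\mathcal E$ is at most
\[
CL_j^p\,\delta_\nu^{\ell-p}\int_{I'_\mu}\alpha_\mu(t)^{\ell-p}dt\leq CL_j^{p}\bigl(\delta_\nu^{\ell-p}|I'_\mu|+\delta_\mu^{\ell-p}|I_\mu|\bigr).
\]
Here we used \eqref{eq:alpha} and the inequality $p-\ell<1$ on $I'_\mu\setminus I_\mu$, and the equality $\delta_\nu\alpha_\mu=\delta_\mu$ on $I_\mu$. Sum over all nodes, using $\sum_\mu|I'_\mu|=|I_\nu|=\delta_\nu/\eps_\nu$. By \eqref{eq:summable},
\[
\mathcal E\leq C\sum_\nu L_{|\nu|}^{\ell+1}\eps_\nu^{-1}\delta_\nu^{\ell+1-p}<\infty .
\]
This proves (d) and the lemma.\qed

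\end{document}
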